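\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\bar K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{RK}{Remark}

\begin{document}

\title{The Cost of Private Forecasts in Efficient and Stable Renewable Energy Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregation of $N$ renewable power producers (RPPs) in a two-settlement market is studied when each RPP's scenario forecast is private. Mechanisms may use arbitrary messages, payments depend on the messages and the metered outputs, and the solution concept is ex post equilibrium. It is proven that for $N\ge3$ no mechanism can always keep the payoffs in the core without an expected deficit. The worst-case deficit is then shown to be almost the entire imbalance cost: for fixed prices and unrestricted forecasts, the largest fraction of this cost that an incentive compatible and stable mechanism can guarantee to recover is $N^{-\Theta(N)}$. The obstruction is private information about how the outputs move together. If the outputs are increasing functions of one common factor plus independent errors, a fraction independent of $N$ is recoverable, for arbitrary private distributions. If the common component is publicly known and observed, then under log-concavity and an alignment condition, incentive compatibility, efficiency, budget balance and stability are all achieved exactly.
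\end{abstract}

\section{Introduction}

Wind and solar producers sell power a day before they know how much they will generate, and they pay for their imbalances. Pooling lowers this cost because forecast errors partly cancel. A pool lasts only if no group of its members would do better on its own, that is, if its payoffs are \emph{stable/in the core}. When the joint distribution of the outputs is known, such payoffs always exist \cite{MSS,Baeyens} and have a closed form \cite{ZQRGP}.

The forecasts, however, belong to the renewable power producers (RPPs). Khazaei and Zhao \cite{KZ} therefore asked whether an uninformed aggregator facing strategic RPPs can do as well as an informed one. They gave a budget balanced mechanism, with one bid per RPP, whose Nash equilibrium exists under a slope condition and is efficient and in the core. The equilibrium bid of an RPP is its expected output conditional on the total output being at its optimal quantile. To compute this bid, the RPP must know the distribution of the total. Their result thus covers information that is hidden from the aggregator but shared among the RPPs. It leaves open the case in which each forecast is known only to its owner.

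Other work treats stability and private information separately. Wen and Pinson \cite{WP} pool the RPPs' scenario forecasts and compute a core allocation, taking the forecasts as given. Eriksen and Kazempour \cite{EK} compare allocation rules when all forecasts are made centrally. Two-stage Vickrey--Clarke--Groves mechanisms elicit private forecasts \cite{TJ,SMR}, but they are not designed for budget balance or the core. Payments based on marginal contributions are known to induce truthful reports when outcomes can be verified \cite{Conitzer,GS,NOS}.

On the negative side, the core conflicts with monotonicity axioms in general games \cite{Young} and in risk allocation \cite{CP}. It also conflicts with incentives in auctions \cite{GL} and exchange economies \cite{FMV}. These results do not decide the present question. No monotonicity axiom is imposed here, and a forecast, unlike a valuation, can be scored against the meter. In fact, incentive compatibility, efficiency, budget balance and \emph{individual} rationality are always compatible in our setting.

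In this paper, we answer the question for private scenario forecasts, using ex post equilibrium as the prior-free solution concept. We first show that stability forces a deficit as soon as there are three RPPs. Our main result then gives the size of the deficit. With unrestricted forecasts, the fraction of the imbalance cost that an incentive compatible and stable mechanism can guarantee to recover lies between
\[
N^{-(1/2+o(1))N}\quad\text{and}\quad N^{-(1/18-o(1))N}.
\]
In the worst case, therefore, the best mechanism collects hardly more than one that absorbs all imbalances for free. If either the incentive constraints or the constraints of coalitions larger than one are dropped, the whole cost is recoverable. Finally, we show that restricting the dependence among the outputs removes this collapse. A constant fraction is recoverable in a monotone one-factor model. The whole cost is recoverable when the common component is observed and satisfies alignment and log-concavity conditions, and the private errors are independent and log-concave.

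Section~\ref{sec:form} sets up the model and Section~\ref{sec:goals} lists the design goals. Section~\ref{sec:main} states the main results, which are proven in Section~\ref{sec:proofs}. Section~\ref{sec:struct} treats structured forecasts, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the market model of \cite{KZ}. The RPPs $\cN=\{1,\dots,N\}$ are risk-neutral price takers, and their outputs are metered and cannot be manipulated. The day-ahead price $p^f$ and the real-time selling and buying prices satisfy $p^{r,s}<p^f<p^{r,b}$. Choose the unit of money so that $p^{r,b}-p^{r,s}=1$, and let
\[
\tau\triangleq p^f-p^{r,s}\in(0,1),\qquad \kappa\triangleq\min(\tau,1-\tau),\qquad \rho(u)\triangleq\tau u_++(1-\tau)(-u)_+ .
\]
Committing $c$ and delivering $x$ earns $p^fx-\rho(x-c)$. The \emph{imbalance cost} of an integrable random output $Y$ is
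\[
C(Y)\triangleq\min_{c}\E\rho(Y-c),
\]
and the minimizers are the $\tau$-quantiles of $Y$. A set used as a subscript denotes a sum, as in $X_\cT=\sum_{i\in\cT}X_i$.

We use the following standard facts. The functional $C$ is nonnegative, subadditive, positively homogeneous and unchanged by adding constants. It is additive on nondecreasing functions of a common random variable. By Jensen's inequality, it does not increase under conditional expectation, and so does not decrease when an independent variable is added. Finally, $\kappa\min_c\E|Y-c|\le C(Y)\le\min_c\E|Y-c|$, which gives
\begin{equation}\label{eq:lip}
|C(Y)-C(Y')|\le\min_c\E|Y-Y'-c|\le C(Y-Y')/\kappa .
\end{equation}

\subsection{Private Forecasts}

There is a common space of scenarios, $\Omega=[0,1)$ with Lebesgue measure. The \emph{forecast} of RPP $i$ is an integrable function $X_i:\Omega\to\mathbb R$ giving its output in each scenario. It is known only to RPP $i$. This is the continuum version of an ensemble forecast (cf.\ \cite{WP}). A profile $X=(X_1,\dots,X_N)$ determines the joint distribution of the outputs, and every integrable joint distribution arises in this way. At delivery the aggregator observes the outputs $x=X(\omega)$, but not the scenario $\omega$.

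\subsection{The Mechanism Design Problem}

A mechanism has three steps.
\begin{enumerate}
\item[a.] Each RPP $i$ sends a message $m_i$ from an arbitrary message set.
\item[b.] The aggregator commits $c(m)$ in the day-ahead market.
\item[c.] At delivery it pays RPP $i$ the amount $p^fx_i-k_i(m,x)$.
\end{enumerate}
We call $k_i$ the \emph{charge} of RPP $i$, and assume that expected charges are finite. Every payoff allocation rule can be written in this form. A strategy $\sigma_i$ maps the forecast $X_i$ to a message. Given strategies $\sigma$, the expected charge is
\[
K_i(X)\triangleq\E\,k_i\big(\sigma_1(X_1),\dots,\sigma_N(X_N),X(\omega)\big).
\]
In a direct mechanism, the messages are forecasts and $\sigma_i$ is truth-telling.

\section{Design Goals}\label{sec:goals}

Each property below is required at every profile $X$ under consideration.
\begin{enumerate}
\item \emph{Incentive compatibility (IC):} No RPP $i$ can lower its expected charge by replacing $\sigma_i(X_i)$ with another message while the others follow $\sigma$. That is, $\sigma$ is an ex post equilibrium \cite{BM}. Here ``ex post'' refers to the other RPPs' forecasts. The expectation over the outputs is still taken.
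\item \emph{Efficiency:} The equilibrium commitment minimizes $\E\rho(X_\cN-c)$.
\item \emph{Budget balance:} $\sum_ik_i(m,x)=\rho(x_\cN-c(m))$ for all $m$ and $x$.
\item \emph{Stability:} $K_\cT(X)\le C(X_\cT)$ for all $\cT\subseteq\cN$. The constraints with $|\cT|=1$ are \emph{individual rationality}.
\item \emph{Recovery of a fraction $\gamma\ge0$:} $K_\cN(X)\ge\gamma\,C(X_\cN)$.
\end{enumerate}
Property 5 relaxes Property 3. A mechanism with no expected deficit, and in particular a budget balanced one, recovers the fraction $1$. Stability together with $\gamma=1$ says that $K(X)$ is in the core of the cost game $\cT\mapsto C(X_\cT)$. At the other extreme, zero charges are IC and stable with $\gamma=0$. We study
\[
\gamma_N\triangleq\sup\{\gamma:\text{ some mechanism for $N$ RPPs is IC, is stable and recovers $\gamma$, at all profiles}\}.
\]
The sequence $\gamma_N$ is nonincreasing. Indeed, an RPP whose forecast is fixed at zero has a nonpositive expected charge, so deleting it does not reduce the recovery.

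\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:three}
For every $\tau\in(0,1)$, $\gamma_2=1$ and $\gamma_N<1$ for all $N\ge3$. In particular, no mechanism for three RPPs is IC, stable and budget balanced. The impossibility holds even if the outputs take values in $\{0,1\}$, have the same publicly known marginal distribution, and have pairwise correlations arbitrarily close to one.
\end{theorem}

Theorem~\ref{thm:three} leaves room for a small subsidy to restore stability. The next theorem rules this out.

\begin{theorem}\label{thm:rate}
For every fixed $\tau\in(0,1)$, as $N\to\infty$,
\[
N^{-(1/2+o(1))N}\ \le\ \gamma_N\ \le\ N^{-(1/18-o(1))N}.
\]
The lower bound is attained by an efficient direct mechanism. The upper bound holds for all mechanisms, efficient or not, and uses only nonnegative forecasts with finitely many values.
\end{theorem}

\begin{RK}[The Worst Case]
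The profiles behind the upper bound contain RPPs of very different sizes whose outputs nearly offset one another. Theorem~\ref{thm:rate} therefore limits what can be guaranteed without assumptions on the forecasts, and does not predict the deficit of a typical pool. Theorem~\ref{thm:three} shows that the impossibility itself needs neither unequal sizes nor negative correlation.
\end{RK}

Both bounds in Theorem~\ref{thm:rate} come from one quantity. Let $\chi_q$ be the largest absolute value of an entry of the inverse of an invertible $q\times q$ matrix with entries in $\{0,1\}$. Alon and V\~u \cite{AV} proved that
\begin{equation}\label{eq:AV}
\chi_q=q^{(1/2+o(1))q}.
\end{equation}

\section{Analysis and Proofs of the Main Results}\label{sec:proofs}

\subsection{Understanding the Incentive Constraint}

A well-informed RPP can always imitate a less informed one. Its expected charge must therefore be concave in its forecast distribution, as in the theory of proper scoring rules \cite{Savage}. A mechanism may also depend on how the scenarios are labeled, and the next lemma removes this dependence by averaging.

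Call a finite family $\mc L$ of finitely supported laws on $\mathbb R^N$ \emph{commensurable} if, for some $h>0$, we have $P(x)-P'(x)\in h\mathbb Z$ for all $P,P'\in\mc L$ and all $x$.

\begin{lemma}\label{lem:law}
Suppose a mechanism is IC, is stable and recovers $\gamma\ge0$. For every commensurable family $\mc L$ there is a map $\bK:\mc L\to\mathbb R^N$ with the following properties.
\begin{enumerate}
\item[(i)] If $X$ has law $P$, then $\bK_\cT(P)\le C(X_\cT)$ for all $\cT$, and $\bK_\cN(P)\ge\gamma C(X_\cN)$. Consequently,
\begin{equation}\label{eq:box}
-C(X_{\cN\setminus\{i\}})\le\bK_i(P)\le C(X_i).
\end{equation}
\item[(ii)] If $P=\sum_a\lambda_aP^a$ is a convex combination, and $P$ and all the $P^a$ belong to $\mc L$ and give the same law to $X_{-i}$, then $\bK_i(P)\ge\sum_a\lambda_a\bK_i(P^a)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $P_0(x)=\min_{P\in\mc L}P(x)$. Each $P-P_0$ is a sum of the same number $M$ of point masses of size $h$. Split $\Omega$ into $M$ intervals of length $h$ and a remainder, and fix the outputs on the remainder so that they realize $P_0$. Let $\mc X(P)$ be the finite nonempty set of profiles with law $P$ that agree with this choice and are constant on each interval. Let $\bK(P)$ be the average of $K$ over $\mc X(P)$. Property (i) follows by averaging.

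Permutations $\pi$ of the intervals act transitively on $\mc X(P)$. Hence $\bK(P)$ is the average of $K(X\circ\pi)$ over $\pi$, for any $X\in\mc X(P)$. In (ii), the equality of the marginals lets us choose $X^a\in\mc X(P^a)$ with $X^a_{-i}=X_{-i}$. At the profile $X^a\circ\pi$, RPP $i$ could send $\sigma_i(X_i\circ\pi)$. So IC gives
\[
K_i(X^a\circ\pi)\le\sum_xP^a(x)\,k_i\big(\sigma(X\circ\pi),x\big).
\]
Weighted by $\lambda_a$, the right-hand sides sum to $K_i(X\circ\pi)$. Averaging over $\pi$ proves (ii).
\end{IEEEproof}

\begin{RK}[Densities]
The negative results use only the conclusion of Lemma~\ref{lem:law}, so they persist if a joint density is required, as in \cite{KZ}. To see this, add to each output an independent noise, uniform on $[0,\eta]$ and carried by a separate coordinate of the scenario. The proof of (ii) is unchanged, and every cost moves by at most $N\eta$. Any limit point of $\bK$ as $\eta\to0$ satisfies (i) and (ii).
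\end{RK}

\subsection{Proof of Theorem \ref{thm:three}}

Theorem~\ref{thm:const}(a) below gives $\gamma_2=1$. By monotonicity it remains to show that $\gamma_3<1$.

For a small $h>0$ and parameters $(s_1,s_2,s_3;V)$, define a law on $\{0,1\}^3$ by
\[
\Pr(\text{all outputs are }0)=\tau-Vh,\qquad \Pr(\text{only }X_i=1)=(V-s_i)h,\qquad \Pr(\text{only }X_i=0)=(20+s_j+s_k-V)h,
\]
where $\{i,j,k\}=\{1,2,3\}$, with the remaining mass on $(1,1,1)$. Let $\mc L$ consist of the laws with parameters
\[
(0,0,2;2),\quad(0,1,1;1),\quad(0,1,1;2),\quad(0,1,1;6),\quad(0,0,0;6),\quad(0,-5,-5;6),
\]
and those obtained by permuting the RPPs. For small $h$ these are probability laws, and $\mc L$ is commensurable. Under each of them,
\[
\Pr(X_i=0)=\tau+20h,\qquad\Pr(X_j=X_k=0)=\tau-s_ih,\qquad\Pr(X_\cN\le1)=\tau+(2V-s_1-s_2-s_3)h\ge\tau .
\]
Thus the marginals are fixed, and the correlations tend to one as $h\to0$. The law is affine in the parameters, and the law of $X_{-i}$ depends only on $s_i$.

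If $Y$ takes nonnegative integer values and $\Pr(Y\le1)\ge\tau$, then $0$ or $1$ is an optimal commitment, and $C(Y)=\tau\E Y-(\tau-\Pr(Y=0))_+$. This applies to every $X_\cT$ and gives
\[
C(X_i)=\tau\E X_i,\qquad C(X_j+X_k)=\tau\E[X_j+X_k]-(s_i)_+h,\qquad C(X_\cN)=\tau\E X_\cN-Vh .
\]

Suppose $\gamma_3=1$. By \eqref{eq:box}, the maps of Lemma~\ref{lem:law} have a limit point as $\gamma\to1$, and it satisfies (i) and (ii) with $\gamma=1$. Averaging over the six permutations of the RPPs preserves (i) and (ii), so we may take $\bK$ symmetric. Let $y_i\triangleq(\tau\E X_i-\bK_i)/h$ be the saving of RPP $i$. By (i),
\[
y_1+y_2+y_3=V,\qquad0\le y_i\le V-(s_i)_+ .
\]
By (ii), $y_i$ satisfies the convexity inequality among points of $\mc L$ with the same $s_i$. We reach a contradiction in three steps.
\begin{enumerate}
\item[a.] At $(0,0,2;2)$ we have $y_3=0$, so $y_1=1$ by symmetry. Likewise $y_1(0,2,0;2)=1$. Convexity gives $y_1(0,1,1;2)\le1$.
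\item[b.] Let $g(V)$ be the value of $y_2+y_3$ at $(0,1,1;V)$. Then $g(1)=0$, and $g(2)\ge1$ by Step a. Convexity for RPPs 2 and 3 gives $g(2)\le\frac45g(1)+\frac15g(6)$. Hence $g(6)\ge5$, that is, $y_1(0,1,1;6)\le1$.
\item[c.] By symmetry, convexity for RPP 1, and $y_1\le V$,
\[
2=y_1(0,0,0;6)\le\tfrac56\,y_1(0,1,1;6)+\tfrac16\,y_1(0,-5,-5;6)\le\tfrac56+1 .
\]
\end{enumerate}
This is false, so $\gamma_3<1$. \hfill$\blacksquare$

\subsection{Proof of the Upper Bound in Theorem \ref{thm:rate}}

Two large RPPs will have opposite exposures $\pm L$ to a fair coin. We show that whichever of them is aligned with the pool's net exposure must pay an amount of order $\gamma L$. We then construct one law at which \emph{each} of the two could, with better information, almost always be the aligned one. By concavity both must pay that much. This contradicts stability, since together they carry little risk.

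The first step needs a group of RPPs that amplifies a small net exposure into a large charge. The following lemma is proven in Appendix~\ref{app:amp}.

\begin{lemma}\label{lem:amp}
Let $q\ge1$ and $L=q\chi_q$. There are a set $\cJ$ of size $3q+1$, real numbers $(d_j)_{j\in\cJ}$, and a partition $\cJ=\cS^+\cup\cS^-$ with $d_{\cS^\pm}=\pm L$, such that the following holds. Add an element $0$ with $d_0=\pm1$. Suppose $z\in\mathbb R^{\cJ\cup\{0\}}$ satisfies $z_\cT\le0$ whenever $d_\cT=0$, and $z_0+z_\cJ\ge g\ge0$. Then $z_{\cS^-}\le-Lg$ if $d_0=1$, and $z_{\cS^+}\le-Lg$ if $d_0=-1$.
\end{lemma}

Take $\cN=\{1,2\}\cup\cJ$, so that $N=3q+3$. Consider a mechanism that is IC, is stable and recovers $\gamma\ge0$. Fix an integer $r\ge4$, and put $\theta=1-r^{-2}$ and $\delta=2/r\le1/2$. All our laws have the form
\begin{equation}\label{eq:outputs}
X_1=LG+U_1,\qquad X_2=-LG-U_2,\qquad X_j=d_jG\quad(j\in\cJ),
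\end{equation}
where $G$ is uniform on $\{0,1\}$ and $U_1,U_2$ take finitely many integer values. We specify a law by giving the law of $(G,U_1,U_2)$. Note that $X_\cN=U_1-U_2$, and that $C(tG)=\kappa|t|/2$ for all real $t$. Adding a constant to every output makes the outputs nonnegative and changes no cost.

\emph{a. The central law $Q$.} For an integer $H>r$, let $w$ be the probability distribution on $\{-H,\dots,H\}$ with $w(u)\propto\theta^{|u|}$. Comparison with the untruncated distribution gives
\begin{equation}\label{eq:mean}
\sum_u|u|\,w(u)\le\frac{2\theta}{1-\theta^2}\le r^2 .
\end{equation}
Under $Q$, the pair $(U_1,U_2)$ is independent of $G$ and satisfies
\[
\Pr(U_1=u,\,U_2=u')=\frac{\min(w(u),w(u'))}{2r+1}\qquad\text{for }1\le|u-u'|\le r .
\]
The remaining mass is placed on the diagonal so that both marginals equal $w$. The pair is exchangeable, and $|U_1-U_2|\le r$. For $|u'|\le H-r$ and $|u-u'|\le r$,
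\begin{equation}\label{eq:dom}
Q(U_1=u\mid U_2=u',G)\ge\frac{\theta^r}{2r+1}\ge\frac{1-1/r}{2r+1}\ge\frac{1-\delta}{2r}.
\end{equation}

\emph{b. Two decompositions of $Q$.} For $a\in\{-r,\dots,r-1\}$, define $P^{1,a}$ as follows. Draw $(G,U_2)$ from $Q$. If $|U_2|\le H-r$, set $U_1=U_2+a+G$. Otherwise draw $U_1$ from its conditional law under $Q$. Define $P^{2,a}$ in the same way with $U_1$ and $U_2$ exchanged. For fixed $G$, the $2r$ numbers $a+G$ are distinct and lie in $[-r,r]$. So \eqref{eq:dom} yields probability laws $R^1,R^2$ with
\begin{equation}\label{eq:decomp}
Q=\frac{1-\delta}{2r}\sum_{a=-r}^{r-1}P^{i,a}+\delta R^i,\qquad i=1,2 .
\end{equation}
For each $i$, all the laws in \eqref{eq:decomp} give the same law to $X_{-i}$. All probabilities are rational, so the laws form a commensurable family. Let $\bK$ be given by Lemma~\ref{lem:law}.

Under each of these laws, $|U_1-U_2|\le r$ and one of $U_1,U_2$ has law $w$. By \eqref{eq:box} and \eqref{eq:mean}, the finitely many vectors $\bK(\cdot)$ are bounded uniformly in $H$. Let $H\to\infty$ along a subsequence on which they all converge. From now on $\bK$ denotes the limits.

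\emph{c. The aligned RPP pays.} Under $P^{1,a}$, the sum $X_1+X_2$ is bounded by $r$ in absolute value and equals $a+G$ with probability tending to one. Treat $\{1,2\}$ as the element $0$ of Lemma~\ref{lem:amp}, with $d_0=1$ and $z_0=\bK_1+\bK_2$, and let $z_j=\bK_j$ for $j\in\cJ$. By \eqref{eq:lip}, the cost of every coalition with $d_\cT=0$ tends to $0$, and $C(X_\cN)\to\kappa/2$. Lemma~\ref{lem:amp} with $g=\gamma\kappa/2$ gives $\bK_{\cS^-}(P^{1,a})\le-\gamma\kappa L/2$.

The coalition $\{2\}\cup\cS^+$ has output $-U_2$, so it pays at most $r^2$. Since $\bK_\cN\ge0$, the following holds for $i=1$:
\begin{equation}\label{eq:aligned}
\bK_i(P^{i,a})\ge\gamma\kappa L/2-r^2 .
\end{equation}
Under $P^{2,a}$, we have $X_1+X_2=-a-G$ with probability tending to one. The same argument with $d_0=-1$ and the coalition $\{1\}\cup\cS^-$, whose output is $U_1$, proves \eqref{eq:aligned} for $i=2$.

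\emph{d. Both RPPs pay.} Under $R^1$, the total output of the RPPs other than $1$ is $-LG-U_2$. Under $R^2$, the total output of those other than $2$ is $LG+U_1$. So \eqref{eq:box} gives $\bK_i(R^i)\ge-\kappa L/2-r^2$. By Lemma~\ref{lem:law}(ii), \eqref{eq:decomp} and \eqref{eq:aligned},
\[
\bK_i(Q)\ge(1-\delta)\gamma\kappa L/2-\delta\kappa L/2-r^2,\qquad i=1,2 .
\]
On the other hand, $|X_1+X_2|\le r$ under $Q$, so stability gives $\bK_1(Q)+\bK_2(Q)\le r$. Hence $(1-\delta)\gamma\kappa L\le3r^2+\delta\kappa L$, and
\[
\gamma\le\frac{6r^2}{\kappa L}+\frac4r .
\]
Taking $r=\max(4,\lceil L^{1/3}\rceil)$ gives $\gamma_{3q+3}=O\big(\kappa^{-1}(q\chi_q)^{-1/3}\big)$. For general $N$, take $q=\lfloor N/3\rfloor-1$. The upper bound follows from \eqref{eq:AV} and the monotonicity of $\gamma_N$. \hfill$\blacksquare$

\subsection{Proof of the Lower Bound in Theorem \ref{thm:rate}}

We convert a Lipschitz core allocation into an IC mechanism. The allocation comes from a standard sensitivity bound for linear programs \cite{CGST}, proven in Appendix~\ref{app:lip} for completeness.

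\begin{lemma}\label{lem:lip}
One can assign to every $N$-player cost game $v$ with nonempty core a core vector $\nu(v)$ so that $\|\nu(v)-\nu(v')\|_\infty\le N\chi_N\|v-v'\|_\infty$.
\end{lemma}

The game $\cT\mapsto C(X_\cT)$ has a nonempty core for every profile \cite{MSS}. Write $\nu(X)$ for the vector assigned to it, and let $\Lambda=N\chi_N/\kappa$. For $\cT\ni i$, let $b_{i,\cT}$ be the value of $\nu_i$ at the profile in which $X_i$ is replaced by $-X_{\cT\setminus\{i\}}$. This number depends only on $X_{-i}$. The replacement subtracts $X_\cT$ from $X_i$, so \eqref{eq:lip} and Lemma~\ref{lem:lip} give $|b_{i,\cT}-\nu_i(X)|\le\Lambda C(X_\cT)$. In the manner of McShane's extension of Lipschitz functions \cite{McShane}, define
\begin{equation}\label{eq:Phi}
\Phi_i(X)\triangleq\min_{\cT\ni i}\ \min_{c}\ \big\{b_{i,\cT}+\Lambda\,\E\rho(X_\cT-c)\big\}.
\end{equation}
Then
\begin{equation}\label{eq:sandwich}
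\nu_i(X)\le\Phi_i(X)\le\nu_i(X)+2\Lambda C(X_\cT)\qquad\text{for every }\cT\ni i .
\end{equation}

The mechanism collects the forecasts and commits a $\tau$-quantile of their sum. For each $i$ it finds a minimizer $(\cT,c)$ of \eqref{eq:Phi} at the reported profile, and charges
\[
k_i=\gamma\,\big\{b_{i,\cT}+\Lambda\,\rho(x_\cT-c)\big\},\qquad\gamma\triangleq\frac1{1+2N\Lambda}.
\]
The report of RPP $i$ affects its charge only through the pair $(\cT,c)$. When the others are truthful, the true report selects a best pair. So the mechanism is IC and efficient, with $K_i=\gamma\Phi_i$. Summing \eqref{eq:sandwich} gives $K_\cT\le\gamma(1+2N\Lambda)C(X_\cT)=C(X_\cT)$ and $K_\cN\ge\gamma C(X_\cN)$. Thus $\gamma_N\ge\kappa/(\kappa+2N^2\chi_N)$, and \eqref{eq:AV} completes the proof. \hfill$\blacksquare$

\section{Stable Aggregation with Structured Forecasts}\label{sec:struct}

The negative results use private knowledge of how an RPP's output moves with the others. We now restrict this knowledge in two ways. Write $[i]=\{1,\dots,i\}$.

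\subsection{Constant Recovery with One Common Factor}

Let $\hat c_i$ be the smallest $\tau$-quantile of the reported sum $X_{[i]}$, with $\hat c_0=0$. The \emph{incremental mechanism} commits $\hat c_N$ and charges
\begin{equation}\label{eq:inc}
k_i=\rho\big(x_{[i]}-\hat c_i\big)-\rho\big(x_{[i-1]}-\hat c_{i-1}\big).
\end{equation}
This applies the marginal contribution idea of \cite{Conitzer,GS,NOS}, and part (a) below is its familiar consequence. The new part is the coalitional guarantee (b).

\begin{theorem}\label{thm:const}
(a) At all profiles, the incremental mechanism is IC, efficient, budget balanced and individually rational.

(b) Suppose $X_i=f_i(W)+\varepsilon_i$, where $W,\varepsilon_1,\dots,\varepsilon_N$ are independent real random variables, each $f_i$ is nondecreasing, and each $f_i(W)$ and $\varepsilon_i$ is integrable. Both $f_i$ and the law of $\varepsilon_i$ may be private. Then
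\[
K_\cT(X)\le(1+1/\kappa)\,C(X_\cT)\qquad\text{for all }\cT\subseteq\cN .
\]
If the outputs are independent, the factor improves to $1/\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:const}. Dividing the charges by this factor preserves IC and efficiency and makes the mechanism stable on these profiles. It then recovers the fraction $\kappa/(1+\kappa)$, or $\kappa$ for independent outputs. For $\tau=1/2$ these fractions are $1/3$ and $1/2$, whatever the number of RPPs. Averaging \eqref{eq:inc} over all orders preserves every conclusion and implements the Shapley value.

\subsection{Full Recovery with an Observed Common Component}

Suppose now that $X_i=\xi_i+\varepsilon_i$. The integrable vector $\xi$ has a publicly known law and is observed at delivery, so charges may also depend on it. For example, $\xi_i$ could be a reference output computed from measured weather. The errors $\varepsilon_i$ are independent of each other and of $\xi$, and their laws are private.

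Let $\mu_i(\alpha)=\E[\xi_i\mid\xi_\cN=\alpha]$. For $i=0,\dots,N$, let $Z_i=\xi_\cN+\varepsilon_{[i]}$, and let $\tilde c_i$ be its $\tau$-quantile under the reported laws. The aggregator commits $\tilde c_N$ and charges, in terms of realized values,
\begin{equation}\label{eq:hybrid}
k_i=\big(\xi_i-\mu_i(\tilde c_0)\big)\big(\tau-\mathbf 1\{\xi_\cN<\tilde c_0\}\big)+\rho(Z_i-\tilde c_i)-\rho(Z_{i-1}-\tilde c_{i-1}).
\end{equation}
The first term is the rule of \cite{KZ}, applied to $\xi$ at its equilibrium bids. The other two terms price the private error, and they cancel when that error is constant.

\begin{theorem}\label{thm:exact}
Suppose $\xi_\cN$ has a log-concave density, and each $\varepsilon_i$ is constant or has a log-concave density.

(a) If every $\mu_i$ is nondecreasing, then \eqref{eq:hybrid} is IC, efficient, budget balanced and stable.

(b) The condition on the $\mu_i$ cannot be dropped. There is a Gaussian example with eight RPPs, only one of which has private information, in which no mechanism is IC, stable and budget balanced.
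\end{theorem}

The proof is in Appendix~\ref{app:exact}. The condition in (a) is the alignment condition of \cite{KWPV}. Since the $\mu_i$ sum to the identity, it implies the slope condition $\mu_i'\le1$ of \cite{KZ}. One step of the proof is the submodularity of the cost game for independent log-concave variables, due to Chen, Gao, Hu and Wang \cite{CGHW}.

\section{Conclusion}\label{sec:concl}

With private scenario forecasts and ex post incentive constraints, an aggregator of three or more RPPs cannot always match the outcome of an informed one. With unrestricted forecasts, a stable mechanism can guarantee to recover a fraction $N^{-\Theta(N)}$ of the imbalance cost and no more. A monotone one-factor structure raises this fraction to a constant. An observed and aligned common component raises it to one under log-concavity.

Three questions remain open. The constants $1/2$ and $1/18$ in Theorem~\ref{thm:rate} do not match. We do not know whether the whole cost is recoverable for arbitrary independent outputs. Finally, Theorems~\ref{thm:three} and~\ref{thm:rate} do not cover Bayesian mechanisms tailored to a known prior over the forecasts.

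\appendices

\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}

By permuting rows and columns, choose an invertible $q\times q$ zero-one matrix $B$ with $|(B^{-1})_{11}|=\chi_q$. Let $\cJ$ consist of three disjoint sets $\mc A^+,\mc A^-,\mc B$ of size $q$ and one further element. Set $d_j=\pm1$ on $\mc A^\pm$. Index the columns of $B$ by $\mc B$, and let $(d_j)_{j\in\mc B}$ be $q$ times the first column of $B^{-1}$. Choose the last number so that $d_\cJ=0$.

Let $\cT_l\subseteq\mc B$ be the support of row $l$ of $B$. Then $d_{\cT_1}=q$, and $d_{\cT_l}=0$ for $l\ge2$. The first element $e$ of $\mc B$ has $d_e=\eta L$, where $\eta$ is the sign of $(B^{-1})_{11}$. Put $\cS^{\eta}=\{e\}$ and $\cS^{-\eta}=\cJ\setminus\{e\}$.

Let $z$ be as in the lemma, and put $t=-z_\cJ$. Then $t\ge0$ and $z_0\ge t+g$. If $\cT\subseteq\cJ$ has $d_\cT=0$, so does $\cJ\setminus\cT$, and therefore
\begin{equation}\label{eq:slack}
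-t\le z_\cT\le0 .
\end{equation}

If $d_0=1$, pairing $0$ with each element of $\mc A^-$ gives $z_{\mc A^-}\le-qz_0$. Then \eqref{eq:slack} for $\cT_1\cup\mc A^-$ gives $z_{\cT_1}\ge qz_0-t$.

If $d_0=-1$, we get $z_{\mc A^+}\le-qz_0$ in the same way. Then \eqref{eq:slack} for $\cT_1\cup\mc A^-$ and for $\mc A^+\cup\mc A^-$ gives $z_{\cT_1}\le-z_{\mc A^-}\le t+z_{\mc A^+}\le t-qz_0$.

In both cases $d_0z_{\cT_1}\ge qz_0-t$. Also $|z_{\cT_l}|\le t$ for $l\ge2$. Since $z_e=\sum_l(B^{-1})_{1l}\,z_{\cT_l}$,
\[
\eta d_0z_e\ge\chi_q(qz_0-t)-(q-1)\chi_qt=L(z_0-t)\ge Lg .
\]
If $\eta=-d_0$, the set in the conclusion is $\{e\}$, and $z_e\le-Lg$. If $\eta=d_0$, it is $\cJ\setminus\{e\}$, and its sum is $-t-z_e\le-Lg$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

The core is the polytope defined by $z_\cT\le v(\cT)$ for all $\cT$ and $-z_\cN\le-v(\cN)$. Fix $\ell\in\mathbb R^N$ outside the span of any $N-1$ zero-one vectors, and maximize $\ell\cdot z$ over the core. Call a set of $N$ linearly independent constraints a \emph{dual basis} if $\ell$ is a nonnegative combination of their rows. By the choice of $\ell$, the coefficients are then strictly positive. So whenever the point at which a dual basis is tight is feasible, it is the unique maximizer. By linear programming duality, this happens for some dual basis whenever the core is nonempty. Let $\nu(v)$ be the maximizer.

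Every game on the segment from $v$ to $v'$ has a nonempty core. Each dual basis is feasible on a closed, possibly empty, subinterval, and these finitely many subintervals cover the segment. On each of them, $\nu$ is the inverse of a fixed zero-one matrix applied to $N$ values of the game. It is therefore $N\chi_N$-Lipschitz there, and hence on the whole segment. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

(a) The charges telescope to $\rho(x_\cN-\hat c_N)$, which is budget balance. RPP $i$ influences its charge only through $\hat c_i$. When the others are truthful, its true report makes $\hat c_i$ a minimizer of $\E\rho(X_{[i]}-c)$. This gives IC and efficiency. By subadditivity, $K_i=C(X_{[i]})-C(X_{[i-1]})\le C(X_i)$.

(b) Let $Y_i=X_{[i-1]}+f_i(W)$. By subadditivity,
\[
K_i\le C(f_i(W))+\Delta_i,\qquad\Delta_i\triangleq C(Y_i+\varepsilon_i)-C(Y_i).
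\]
Since the $f_i$ are nondecreasing, $\sum_{i\in\cT}C(f_i(W))=C(f_\cT(W))\le C(X_\cT)$. For independent outputs we take $f_i=0$, and this term vanishes. It remains to show that $\Delta_\cT\le C(X_\cT)/\kappa$.

Let $\varphi_Y$ denote the characteristic function of $Y$, and let $a_j(t)=|\varphi_{\varepsilon_j}(t)|\in[0,1]$. We use the identities
\begin{equation}\label{eq:fourier}
\rho(u)=\frac{|u|}2+\Big(\tau-\frac12\Big)u,\qquad\E|Y|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\varphi_Y(t)}{t^2}\,dt .
\end{equation}
Let $c$ be optimal for $Y_i$, and let $\varepsilon_i'$ be a copy of $\varepsilon_i$ independent of everything else. Then
\[
C(Y_i+\varepsilon_i)\le C(Y_i+\varepsilon_i-\varepsilon_i')\le\E\rho(Y_i-c+\varepsilon_i-\varepsilon_i').
\]
The variable $\varepsilon_i-\varepsilon_i'$ is independent of $Y_i$, has mean zero, and has characteristic function $a_i^2$. So \eqref{eq:fourier} gives
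\[
\Delta_i\le\frac1{2\pi}\int\operatorname{Re}\varphi_{Y_i-c}(t)\,\frac{1-a_i(t)^2}{t^2}\,dt\le\frac1\pi\int\Big(\prod_{j\in\cT,\,j<i}a_j(t)\Big)\frac{1-a_i(t)}{t^2}\,dt .
\]
The second inequality uses $|\varphi_{Y_i}|\le\prod_{j<i}a_j$ and $1-a_i^2\le2(1-a_i)$. Summing over $i\in\cT$, the integrands telescope. For every real $c'$,
\[
\Delta_\cT\le\frac1\pi\int\frac{1-|\varphi_{\varepsilon_\cT}(t)|}{t^2}\,dt\le\E|\varepsilon_\cT-c'| .
\]
Minimizing over $c'$ gives $\Delta_\cT\le C(\varepsilon_\cT)/\kappa\le C(X_\cT)/\kappa$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

(a) The $\mu_i$ are nondecreasing and sum to the identity, so we may take them continuous on the support of $\xi_\cN$. The first terms of \eqref{eq:hybrid} sum to $\rho(Z_0-\tilde c_0)$ and the others telescope. This gives budget balance. RPP $i$ influences its charge only through $\tilde c_i$, so IC and efficiency follow as in Theorem~\ref{thm:const}(a).

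Fix $\cT$, and let $A=\mu_\cT(\xi_\cN)$ and $A'=\xi_\cN-A$. Both are nondecreasing functions of $\xi_\cN$, so $C(\xi_\cN)=C(A)+C(A')$. Moreover, $\mu_\cT(\tilde c_0)$ is a $\tau$-quantile of $A$. Conditioning on $\xi_\cN$, the first terms of \eqref{eq:hybrid}, summed over $\cT$, have expectation $\E\rho(A-\mu_\cT(\tilde c_0))=C(A)$. Thus
\begin{equation}\label{eq:KT}
K_\cT=C(A)+\sum_{i\in\cT}\big[C(Z_i)-C(Z_{i-1})\big].
\end{equation}

We next derive the submodularity inequality (cf.\ \cite{CGHW}) in the form needed here. Let $S,Y,Z$ be independent and integrable, and let $S$ have a log-concave density. By the theorem of Lewis and Thompson \cite{LT}, the difference of quantile functions $F_{S+Y}^{-1}-F_S^{-1}$ is nondecreasing. So $S+Y$ has the law of $S'+D$, where $S'$ has the law of $S$, and $S'$ and $D$ are nondecreasing functions of one uniform variable independent of $Z$. Then $C(S+Y)=C(S)+C(D)$ and $C(S+Y+Z)\le C(S+Z)+C(D)$. Hence
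\[
C(S+Y+Z)-C(S+Y)\le C(S+Z)-C(S).
\]

Apply this for each $i\in\cT$ with $S=\xi_\cN+\varepsilon_{\cT\cap[i-1]}$, $Y=\varepsilon_{[i-1]\setminus\cT}$ and $Z=\varepsilon_i$. Here $S$ has a log-concave density because convolution preserves log-concavity. The right-hand sides telescope, and \eqref{eq:KT} gives
\begin{align*}
K_\cT&\le C(A)+C(\xi_\cN+\varepsilon_\cT)-C(\xi_\cN)\\
&=C(A+A'+\varepsilon_\cT)-C(A')\ \le\ C(A+\varepsilon_\cT)\ \le\ C(X_\cT).
\end{align*}
The last step holds because $A+\varepsilon_\cT=\E[X_\cT\mid\xi_\cN,\varepsilon_\cT]$.

(b) Let $G$ be standard normal and $\beta=C(G)>0$, so that a Gaussian output costs $\beta$ times its standard deviation. Take
\[
\xi_1=6G,\qquad\xi_2=\dots=\xi_7=-G,\qquad\xi_8=G,\qquad\varepsilon_2=\dots=\varepsilon_8=0 .
\]
The error $\varepsilon_1$ is either a real constant or standard normal. Suppose a mechanism is IC, stable and budget balanced, so that $K$ is always in the core.

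If $\varepsilon_1$ is constant, the coalition $\cN\setminus\{8\}$ is riskless and $C(X_\cN)=C(X_8)=\beta$. Hence $K_8=\beta$. Each pair $\{j,8\}$ with $2\le j\le7$ is riskless, so $K_j\le-\beta$. It follows that $K_1\ge6\beta$.

If $\varepsilon_1$ is standard normal, the core inequalities $K_j\ge C(X_\cN)-C(X_{\cN\setminus\{j\}})$ give $K_j\ge(\sqrt2-\sqrt5)\beta$ for $2\le j\le7$, and $K_8\ge(\sqrt2-1)\beta$. Since $K_\cN=\sqrt2\beta$,
\[
K_1\le\big(1+6(\sqrt5-\sqrt2)\big)\beta<5.94\,\beta .
\]

By IC, an RPP 1 with any constant error $u$ pays at least $6\beta$ in expectation if it sends the message of the standard normal type. Averaging over a standard normal $u$ shows that the standard normal type also pays at least $6\beta$. This is a contradiction. \hfill$\blacksquare$

\end{document}
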